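\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\lVert #1\rVert_\infty}
\newcommand{\fr}[1]{\lVert #1\rVert_F}
\newcommand{\kf}[2]{\lVert #1\rVert_{(#2)}}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
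\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cov}{\boldsymbol{\Sigma}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\mPi}{\boldsymbol{\Pi}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\Filter}{\mathsf{ResolventFilter}}
\newcommand{\Descent}{\mathsf{LowRankMirrorDescent}}
\newcommand{\Block}{\mathsf{BlockPCA}}

\title{Robust Sub-Gaussian Principal Component Analysis\\ in Matrix Multiplication Time}
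\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We are given $n$ samples from a $d$-dimensional sub-Gaussian distribution, of which an adversary has replaced an $\eps$ fraction. We compute $k$ orthonormal vectors such that, for every $j\le k$, the first $j$ capture a $1-O(\eps\log\eps^{-1})$ fraction of the largest variance attainable in $j$ dimensions. The sample complexity is the same as for one component. Up to logarithmic factors, the running time is that of one blockwise product of the data with a $d\times k$ matrix, with no further dependence on $\eps^{-1}$, a spectral gap, or a condition number. Thus $d^{0.17}$ components take time $\tO(nd)$, and a complete basis takes time $\tO(nd^{\omega-1})$. The best published bound was $\tO(ndk/\eps^2)$. The proof uses two tools: a filter that acts on the resolvent of the empirical covariance and stops after polylogarithmically many rounds, and a mirror descent method whose iterates have low rank even against an adaptive adversary.
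\end{abstract}

\section{Introduction}

This paper concerns a statistical problem and an optimization problem. The second is what lets us solve the first for many components at once.

\textbf{Problem 1: Robust sub-Gaussian PCA with many components.} We receive $n$ samples from a sub-Gaussian distribution with covariance $\cov$, after an $\eps$ fraction have been replaced. The goal is an orthonormal $\mU\in\R^{d\times k}$ with
\[
\Tr(\mU^\top\cov\mU)\ge(1-\gamma)\sum_{i\le k}\lam_i(\cov).
\]
For $k=1$, Jambulapati, Li and Tian \cite{JLT20} attained $\gamma=O(\eps\log\eps^{-1})$ in polynomial time, from a number of samples linear in $d$. In dimension reduction one needs many components, and one then projects the data onto them. We ask whether finding the components robustly has to cost more than this projection. Up to logarithmic factors, it does not.

\textbf{Problem 2: Low-rank online PCA against an adaptive adversary.} A learner repeatedly plays a point of
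\[
\cY_m:=\{\mY:\ 0\preceq\mY\preceq\id,\ \Tr\mY\le m\},
\]
and earns $\ip{\mS_t}{\mY_t}$, where the gain matrix $\mS_t$ may depend on the play $\mY_t$. This dependence arises in Problem 1 because the current iterate decides which samples are treated as outliers. For speed we want $\mY_t$ to have low rank. In general that is impossible, since the adversary can put the gain in the kernel of $\mY_t$ \cite{CDST19}. We show that it is possible once the learner knows a small subspace outside of which the expected gains are nonpositive.

\subsection{Previous work}

\textbf{PCA with adversarial outliers.} Following early work of \cite{XCM13}, polynomial-time algorithms with near-optimal error were given in \cite{JLT20,KSKO20}. Theorem 1 of \cite{JLT20} has error $O(\eps\log\eps^{-1})$ and takes time $\tO(nd^2/\eps)$. Their Theorem 2 has error $O(\sqrt{\eps\log\eps^{-1}\log d})$ and takes time $\tO(nd/\eps^{4.5}+ndt/\eps^{1.5})$, where $t$ counts the eigenvalues close to the largest. Diakonikolas, Kane, Pensia and Pittas \cite{DKPP23} obtained the smaller error in time $\tO(nd/\eps^2)$ for every spectrum.

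The closest work is that of Jambulapati, Kumar, Li, Pandey, Pensia and Tian \cite{JKL24}. They proved that deflation loses nothing in the above measure of error, and so solved Problem 1 in time $\tO(ndk/\eps^2)$. Deflation makes $k$ successive calls to a one-component algorithm, so it costs $ndk$ even if each call takes linear time. Without outliers, block Krylov iteration \cite{MM15} finds all $k$ components from $\tO(\gamma^{-1/2})$ block products with the data, and these benefit from fast rectangular multiplication \cite{KW24}.

\textbf{Iterative methods.} Fast filters based on spectral potentials appear in \cite{DHL19,DKKLT22,DKPP23}, and we use the trace-of-a-power potential of the last two. Shift-and-invert with variance reduction is due to \cite{GHJ16}, and our inner solver is the method of \cite{JZ13,PB16}. Mirror descent over sets such as $\cY_m$ is classical \cite{WK08,ACS13}. It has been used in robust statistics with a running time polynomial in $m$ \cite{CMY20,DKKLT21}. Low-rank implementations of projected methods are known near a low-rank optimum; see \cite{GK22} and its references.

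\subsection{Our results}

\textbf{Robust sub-Gaussian PCA.} Fix $\omega\in(2,3]$ such that $s\times s$ matrices can be multiplied in time $O(s^\omega)$. Let $\MM(d,k)$ be $d^2+dk^{\omega-1}$ plus the time to multiply a $d\times d$ matrix by a $d\times k$ matrix. The corruption model and the model of computation are stated in Section~\ref{sec:prelims}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:corrupt}, let $\eps$ be below a sufficiently small constant, let $\delta\in(0,\frac12)$, and let $n=\Omega\big(\frac{d+\log\delta^{-1}}{(\eps\log\eps^{-1})^2}\big)$ with a sufficiently large constant. For any $k\in[d]$, an algorithm running in time $\tO\big(\frac nd\,\MM(d,k)\big)$ returns orthonormal $u_1,\dots,u_k$ such that, with probability at least $1-\delta$,
\[
\sum_{i\le j}u_i^\top\cov u_i\ \ge\ \big(1-O(\eps\log\eps^{-1})\big)\sum_{i\le j}\lam_i(\cov)\qquad\text{for every }j\le k.
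\]
The constants in the error and the sample size depend only on the parameter $c$ of Assumption~\ref{as:corrupt}.
\end{theorem}

The error and sample size match \cite[Theorem 1]{JLT20} and \cite[Theorem 3]{JKL24}. Known bounds on matrix multiplication give the following running times.
\begin{center}
\begin{tabular}{llll}
\hline
Components & \cite{DKPP23,JKL24} & Theorem~\ref{thm:main} & Bound used\\
\hline
$k\le d^{0.17}$ & $\tO(ndk/\eps^2)$ & $\tO(nd)$ & \cite{Cop82,Wil14}\\
$k\le d^{0.32}$ & $\tO(ndk/\eps^2)$ & $\tO(nd^{1+o(1)})$ & \cite{VXXZ24}\\
any $k$ & $\tO(ndk/\eps^2)$ & $\tO(ndk^{\omega-2})$ & $\omega=2.372$ \cite{VXXZ24}\\
$k=d$ & $\tO(nd^2/\eps^2)$ & $\tO(nd^{\omega-1})$ & $\omega=2.372$ \cite{VXXZ24}\\
\hline
\end{tabular}
\end{center}
The recent preprints \cite{Ope26,Uzn26} allow any $\omega>9/4$ and extend the second row to $k\le\sqrt d$. None of our proofs depends on them. With schoolbook multiplication the time is $\tO(ndk)$, which still removes the factor $\eps^{-2}$. Our guarantee concerns the total variance of each prefix, which is the notion studied in \cite{JKL24}. We do not claim a relative bound for each individual $u_j$ with $j>1$.

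Sub-Gaussianity enters only through a deterministic stability condition.

\begin{theorem}\label{thm:stable}
Under Assumption~\ref{as:stable}, the conclusion of Theorem~\ref{thm:main} holds with error $O(\gamma)$ in place of $O(\eps\log\eps^{-1})$, in time $\tO\big((\frac nd+\gamma^{-2})\,\MM(d,k)\big)$.
\end{theorem}

\textbf{Low-rank online PCA.} Our answer to Problem 2 is proved, in a more general form, in Section~\ref{sec:md}.

\begin{theorem}\label{thm:online}
Let $V\subseteq\R^d$ be a known subspace of dimension $r\ge m$. Suppose the gains are symmetric with operator norm at most $1$, and their conditional means are negative semidefinite on $V^\perp$. A deterministic learner playing matrices of rank at most $r$ has expected regret $O(\sqrt{mrT})$ over $T$ steps against each fixed point of $\cY_m$. Each step uses one product of $\mS_t$ with a $d\times r$ matrix and $\tO(dr^{\omega-1})$ further time.
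\end{theorem}

Section~\ref{sec:filter} constructs the subspace $V$ from corrupted data. Section~\ref{sec:pca} combines the two tools.

\section{Preliminaries}\label{sec:prelims}

\textbf{General notation.} $\tO$ hides factors polylogarithmic in $nd/(\eps\delta)$. The letter $C$ denotes a sufficiently large universal constant, which may change between occurrences.

\textbf{Matrices.} We write $\op{\cdot}$ and $\fr{\cdot}$ for the operator and Frobenius norms, and $\ip{\mA}{\mB}=\Tr(\mA^\top\mB)$. A matrix is orthonormal if its columns are. A Loewner inequality holds \emph{on} a subspace if it holds for the quadratic forms restricted to it. For $\mM\succeq0$, $\lam_i(\mM)$ is the $i$th largest eigenvalue (zero if $i>d$), and
\[
\kf{\mM}{m}:=\sum_{i\le m}\lam_i(\mM)=\max_{\mY\in\cY_m}\ip{\mM}{\mY}.
\]
We abbreviate $\lam_i=\lam_i(\cov)$ and $F_m=\kf{\cov}{m}$. An orthonormal $\mU$ with $m$ columns has \emph{energy} $\cE(\mU)=\ip{\cov}{\mU\mU^\top}$ and \emph{deficit} $F_m-\cE(\mU)\ge0$.

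\begin{fact}[Interlacing]\label{fact:inter}
If $\mM\succeq0$ and $\mP$ is an orthogonal projector whose kernel has dimension at most $j$, then $\lam_{i+j}(\mM)\le\lam_i(\mP\mM\mP)\le\lam_i(\mM)$.
\end{fact}

\begin{fact}\label{fact:trace}
Let $0\preceq\mR'\preceq\mR$ and $a\ge1$. If $v$ is a unit eigenvector of $\mR'$ with eigenvalue $\nu$, then $v^\top\mR^av\ge(v^\top\mR v)^a\ge\nu^a$ by Jensen's inequality. Hence $\ip{\mR^a}{\mR'}\ge\Tr(\mR')^{a+1}$, as in \cite[Lemma 7]{JLT20}.
\end{fact}

\textbf{Computation.} We count real arithmetic operations and Gaussian samples at unit cost, and do not analyze bit complexity. The eigendecomposition of a symmetric $s\times s$ matrix is treated as exact and charged $\tO(s^\omega)$, the cost of computing it to high precision \cite{BGKS23}. We use it only for $s=\tO(k)$. The SVD of a $d\times s$ matrix then costs $\tO(dk^{\omega-1})$. So does extending an orthonormal set by up to $k$ vectors, which is done by projecting and orthonormalizing Gaussian vectors.

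\textbf{Distributions.} We use the corruption model of \cite{JLT20}.

\begin{assumption}[Corruption]\label{as:corrupt}
The distribution $\mathcal D$ on $\R^d$ has mean zero and covariance $\cov$, and $\E_{X\sim\mathcal D}\exp(v^\top X)\le\exp(c\,v^\top\cov v/2)$ for all $v$, where $c$ is a known constant. An adversary inspects $n$ independent samples and replaces at most $\eps n$ of them. The result is $\{X_i\}_{i\in[n]}$. The replaced indices form $B$, and $G=[n]\setminus B$.
\end{assumption}

A \emph{weighting} is a vector $w\in[0,\frac1n]^n$. We set $\loss(w)=\sum_{i\in G}(\frac1n-w_i)$ and $\mM(w)=\sum_iw_iX_iX_i^\top$. The parts of this sum over $G$ and $B$ are $\mM_G(w)$ and $\mM_B(w)$. The next condition is a form of the stability used in \cite{JLT20,DKPP23}.

\begin{assumption}[Stability]\label{as:stable}
We know $0<\eps\le\gamma$, where $\gamma$ is below a small universal constant and $\eps n$ is an integer. There are a partition $[n]=G\cup B$ with $|B|\le\eps n$ and a matrix $\cov\succeq0$ such that
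\[
(1-\gamma)\cov\preceq\mM_G(w)\preceq(1+\gamma)\cov\qquad\text{whenever }\loss(w)\le10\eps.
\]
\end{assumption}

Appendix~\ref{app:conc} derives Assumption~\ref{as:stable} from Assumption~\ref{as:corrupt}, and \emph{we work under Assumption~\ref{as:stable} from now on}. It passes to every linear image $\{\mA X_i\}$, with $\mA\cov\mA^\top$ in place of $\cov$, even when $\mA$ depends on the data. We write
\[
\cT_k:=\Big(\frac nd+\gamma^{-2}\Big)\MM(d,k).
\]
The following standard lemma is also proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:trim}
Let $\mY\succeq0$ and $a_i=X_i^\top\mY X_i$.
\begin{enumerate}
\item If $\sigma\ge\ip{\cov}{\mY}$, then $I=\{i\in G:a_i>2\gamma\sigma/\eps\}$ satisfies $|I|<\eps n$ and $\frac1n\sum_{i\in I}a_i\le2\gamma\sigma$.
\item Delete the $2\eps n$ largest $a_i$. Each remaining one is at most $2\gamma\ip{\cov}{\mY}/\eps$. Their sum divided by $n$, called the \emph{trimmed estimate}, lies between $(1-\gamma)\ip{\cov}{\mY}$ and $(1+3\gamma)\ip{\cov}{\mY}$.
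\end{enumerate}
\end{lemma}

In particular, choosing among candidates by their trimmed estimates loses at most a factor $1-4\gamma$ in energy. If the candidates have $\tO(k)$ columns in total, this takes time $\tO(\cT_k)$.

\section{Spectral cutoffs via resolvent filtering}\label{sec:filter}

In this section we find a level $\lam$ with two properties. Outside a subspace of dimension $\tO(m)$, the reweighted empirical variance is at most $\lam$. At the same time, we hold many directions whose true variance is nearly $\lam$ or more. The second property is formalized as follows.

\begin{definition}
For a matrix $\mW$ and a subspace $Q$, let $\mW_Q=\mW\mP$, where $\mP$ is the orthogonal projector onto $\{a:\mW a\perp Q\}$. We call $\mW$ an \emph{$(m,\ell)$-reserve} if, whenever $\dim Q\le m$, every compact SVD of $\mW_Q$ has at least $m+1$ left singular vectors $u$ with $u^\top\cov u\ge\ell$.
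\end{definition}

These singular vectors are orthogonal to $Q$. Taking $Q$ to be a top $m$-dimensional eigenspace of $\cov$ shows that $\ell\le\lam_{m+1}$.

\begin{proposition}\label{prop:filter}
There is an explicit $L=\tO(1)$ such that the following holds for all $0\le m\le d$. With probability $1-\delta$, Algorithm~\ref{alg:filter} runs in time $\tO(\cT_{m+1})$ and returns a weighting $w$, a subspace $V$, a number $\lam\ge0$, and a matrix $\mW$ with $\tO(m+1)$ columns, such that:
\begin{enumerate}
\item $\loss(w)\le3\eps$, $\dim V\le Lm$, and $\mM(w)\preceq\lam\id$ on $V^\perp$;
\item either $\lam\le\gamma\Tr\cov/d$, or $\mW$ is an $(m,(1-C\gamma)\lam)$-reserve.
\end{enumerate}
In particular, $\lam\le2\lam_{m+1}+\gamma\Tr\cov/d$.
\end{proposition}

The filter of \cite{DKPP23} decreases the trace of a high power of $\mM(w)$ by a factor $1-\Omega(\gamma)$ per round. We use a logarithmic power of a resolvent of $\mM(w)$ instead, and we score the points using the resolvent \emph{after} the update. This implicit step is a strongly convex problem, and $\tO(1)$ such steps suffice. The parameters are
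\begin{gather*}
p=\lceil\log_4(4d)\rceil,\qquad q=\lceil\log_2\gamma^{-1}\rceil,\qquad K=2q+3,\qquad J=\lceil2000\ln(2d/\gamma^2)\rceil+1,\\
N=\lceil CKJ\ln(2d)\rceil,\qquad \zeta=\frac{\gamma}{(dN)^3},\qquad \delta'=\frac{\delta}{4N\lceil\log_2(2/\delta)\rceil},\\
h=1000\max(m,1),\qquad r=\lceil C(h+\ln(1/\delta'))\rceil .
\end{gather*}

\subsection{An implicit filtering step}\label{ssec:implicit}

Fix $w$, $V$ and $0<\eta\le\lam$ with $\mM(w)\preceq\lam\id$ on $V^\perp$. Let $x_i$ be the projection of $X_i$ onto $V^\perp$. For $w'\le w$ define
\[
\mR(w')=\eta\Big((\lam+\eta)\id-\sum_iw'_ix_ix_i^\top\Big)^{-1}\ \text{ on }V^\perp,\qquad \mR(w')=0\ \text{ on }V.
\]
Then $0\preceq\mR(w')\preceq\id$. Since
\[
z^\top\mR(w')z=\max_{u\perp V}\ 2z^\top u-\eta^{-1}u^\top\big((\lam+\eta)\id-\mM(w')\big)u,
\]
decreasing the weights or enlarging $V$ decreases $\mR(w')$ in the Loewner order.

Let $\tau=8\gamma\lam/\eps$. For a matrix $\mU$ with $r$ columns in $V^\perp$, define new weights by
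\begin{equation}\label{eq:update}
w^{\mU}_i=(1-\rho(s_i))w_i,\qquad s_i=\frac{\|\mU^\top x_i\|_2^2}{\tau},\qquad\rho=\frac{\chi}{N+\chi},\qquad\chi(s)=\frac{s^{q+1}}{1+s^q}.
\end{equation}
For $s\ge0$ we have
\begin{equation}\label{eq:rho}
0\le s\rho'(s)\le(q+1)\rho(s),\qquad \rho(s)\le\frac{s\min(1,s^q)}{N},\qquad(1-\rho(s))s\le1+N\rho(s).
\end{equation}
The first bound holds because $1\le s\chi'/\chi\le q+1$. The last holds because $s\le1+\chi$ and $(1-\rho)\chi=N\rho$.

\begin{lemma}\label{lem:mass}
If $\ip{\cov}{\mU\mU^\top}\le2\lam$, then $\loss(w^{\mU})\le\loss(w)+\eps/N$. If $\|w-w^{\mU}\|_1\le5\eps/N$, then $\ip{\mM_B(w^{\mU})}{\mU\mU^\top}\le48\gamma\lam$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:trim} with $\mY=\mU\mU^\top$ and $\sigma=2\lam$, so that $I=\{i\in G:s_i>\frac12\}$. On $I$ we use $\rho(s_i)\le s_i/N$, and on $G\setminus I$ we use $\rho(s_i)\le\gamma s_i/N$. This gives
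\[
\sum_{i\in G}w_i\rho(s_i)\le\frac{2\gamma\sigma+\gamma(1+\gamma)\sigma}{N\tau}\le\frac\eps N.
\]
For the second claim, \eqref{eq:rho} gives $\tau\sum_{i\in B}w_i^{\mU}s_i\le\tau(\eps+N\|w-w^{\mU}\|_1)\le6\eps\tau=48\gamma\lam$.
\end{proof}

We will choose $\mU$ as a function of a random sketch $\mZ$. The new weights then depend on $\mZ$, so they might shrink the resolvent on $\mZ$ and nowhere else. The next lemma rules this out, using the bound on $s\rho'/\rho$.

\begin{lemma}\label{lem:stein}
For each $\mZ$ with $r$ columns in $V^\perp$, the equation $\mU=\mR(w^{\mU})\mZ$ has a unique solution $\cU(\mZ)$, and $\cU$ is $1$-Lipschitz in the Frobenius norm. Suppose the columns of $\mZ$ are independent $\mathcal N(0,\mC/r)$ vectors in $V^\perp$, and put $\mR=\mR(w)$ and $\mR^\star=\mR(w^{\cU(\mZ)})$. Then
\[
\E\,\ip{\mZ}{(\mR-\mR^\star)\mZ}\le K\,\E\,\ip{\mC}{\mR-\mR^\star}.
\]
\end{lemma}
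\begin{proof}
Work inside $V^\perp$. Put $\mA=\mR^{-1}\succeq\id$ and $\mB=\mB(\mU)=\eta^{-1}\sum_iw_i\rho(s_i)x_ix_i^\top$. The equation reads $\cF(\mU)=\mZ$, where $\cF(\mU)=(\mA+\mB)\mU$ is the gradient of
\[
\tfrac12\ip{\mU}{\mA\mU}+\frac{\tau}{2\eta}\sum_iw_i\int_0^{s_i}\rho(s)\,ds.
\]
The Hessian of this function, evaluated in a direction $\mD$, is
\[
\ip{\mD}{(\mA+\mB)\mD}+\frac2{\eta\tau}\sum_iw_i\rho'(s_i)\ip{\mU^\top x_i}{\mD^\top x_i}^2.
\]
By Cauchy--Schwarz and \eqref{eq:rho}, the second term lies between $0$ and $2(q+1)\ip{\mD}{\mB\mD}$. As operators on matrices with $r$ columns, therefore,
\begin{equation}\label{eq:hess}
\id\preceq\cF'(\mU)\preceq(\mA+K\mB)\otimes\id_r.
\end{equation}
So $\cF$ is a bijection with a continuously differentiable, $1$-Lipschitz inverse $\cU$. Moreover $\cU'(\mZ)\succeq(\mA+K\mB)^{-1}\otimes\id_r$, with $\mB$ evaluated at $\cU(\mZ)$. Gaussian integration by parts \cite{Ste81} gives
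\[
\E\,\ip{\mZ}{\mR^\star\mZ}=\E\,\ip{\mZ}{\cU(\mZ)}=\E\Tr\big[(\tfrac1r\mC\otimes\id_r)\,\cU'(\mZ)\big]\ge\E\,\ip{\mC}{(\mA+K\mB)^{-1}}.
\]
Also $\E\ip{\mZ}{\mR\mZ}=\ip{\mC}{\mA^{-1}}$. It remains to observe that
\[
\mA^{-1}-(\mA+K\mB)^{-1}\preceq K\big(\mA^{-1}-(\mA+\mB)^{-1}\big)=K(\mR-\mR^\star).
\]
After conjugation by $\mA^{1/2}$, this is the inequality $\frac{Kb}{1+Kb}\le\frac{Kb}{1+b}$ for the eigenvalues $b\ge0$ of $\mA^{-1/2}\mB\mA^{-1/2}$.
\end{proof}

\subsection{Algorithm and analysis}

Algorithm~\ref{alg:filter} narrows an interval $[\ell,\lam]$. The upper end is certified by $(w,V)$ and the lower end by $\mW$. In each round, $\Gam_0$ and $\Gam$ are fresh $d\times r$ standard Gaussian matrices. The growing step is a randomized range finder in the style of \cite{HMT11}.

\begin{algorithm}[ht]
\caption{$\Filter(m)$}\label{alg:filter}
\begin{algorithmic}[1]
\STATE $w_i\gets0$ for the $2\eps n$ longest $X_i$, and $w_i\gets\frac1n$ for the rest
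\STATE $\lam\gets\lam_{\rm init}:=\Tr\mM(w)$, \ $\ell\gets0$, \ $V\gets\{0\}$, \ $\mW\gets0$
\FOR{$N$ rounds}
\STATE \textbf{if} $V=\R^d$ \textbf{then} $\lam\gets0$
\STATE \textbf{if} $\lam\le\gamma\lam_{\rm init}/(2d)$ or $\ell\ge(1-\gamma)\lam$ \textbf{then return} $(w,V,\lam,\mW)$
\STATE $\eta\gets(\lam-\ell)/2000$, and write $\mR=\mR(w)$
\STATE $\mZ_0\gets$ an approximation of $r^{-1/2}\mR^p\Gam_0$, \ $\phi\gets\fr{\mZ_0}^2$
\IF{$\phi\le\frac12\cdot4^{-p}$}
\STATE $\lam\gets\lam-\eta$ \hfill(\emph{lowering} round)
\ELSIF{$m\ge1$ and $h\op{\mZ_0}^2>\phi$}
\STATE $V\gets V+\range(\mZ_0)$ \hfill(\emph{growing} round)
\ELSE
\STATE $\mZ,\mU\gets$ approximations of $\mZ^\star=(r\phi)^{-1/2}\mR^p\Gam$, $\mU^\star=\cU(\mZ^\star)$ \hfill(\emph{filtering} round)
\STATE \textbf{if} $\ip{\mZ}{\mU}\ge0.1$ and $\|w-w^{\mU}\|_1\le5\eps/N$ \textbf{then} \emph{accept}: $\mW\gets\mU$, $\ell\gets(\lam+\ell)/2$
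\STATE $w\gets w^{\mU}$, as in \eqref{eq:update}
\ENDIF
\ENDFOR
\STATE Start again, making at most $\lceil\log_2(2/\delta)\rceil$ attempts in all
\end{algorithmic}
\end{algorithm}

All computed matrices have their columns in $V^\perp$. In a given round write $\mC=\mR^{2p}$ and $\mu=\Tr\mC/h$. Call the round \emph{accurate} if $\mS=\mZ_0$ satisfies
\begin{equation}\label{eq:sketch}
\big|\fr{\mS}^2-\Tr\mC\big|\le0.1\Tr\mC,\qquad 0.9\mC-0.1\mu\id\preceq\mS\mS^\top\preceq1.1\mC+0.1\mu\id,
\end{equation}
and if, in a filtering round, $\mS=\sqrt\phi\,\mZ$ also satisfies \eqref{eq:sketch} and
\begin{equation}\label{eq:accurate}
\begin{gathered}
\phi\ip{\mZ^\star}{\mR\mZ^\star}\ge0.9\Tr\mR^{2p+1},\qquad\fr{\mZ-\mZ^\star}\le\zeta,\qquad\fr{\mU-\mU^\star}\le\zeta,\\
-\zeta\eta\id\preceq\mM(w^{\mU})-\mM(w^{\mU^\star})\preceq\zeta\eta\id\ \text{ on }V^\perp.
\end{gathered}
\end{equation}
The following lemma is proved in Appendix~\ref{app:filter}.

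\begin{lemma}\label{lem:implement}
Suppose $\mM(w)\preceq\lam\id$ on $V^\perp$ at the start of a round. The round can be implemented in time $\tO(\cT_{m+1})$ so that $\mZ_0$ satisfies \eqref{eq:sketch} with probability $1-\delta'$ and, conditionally on any such $\mZ_0$, the round is accurate with probability $1-\delta'$.
\end{lemma}

\begin{lemma}[Invariants]\label{lem:inv}
Suppose the first $t\le N$ rounds of an attempt are accurate. After them, $\loss(w)\le2\eps+t\eps/N$ and $\mM(w)\preceq\lam\id$ on $V^\perp$. If $\ell>0$, then $\mW$ is an $(m,(1-C\gamma)\ell)$-reserve.
\end{lemma}
\begin{proof}
The claims hold initially. Suppose they hold before an accurate round. Stability then gives $\cov\preceq(1+2\gamma)\lam\id$ on $V^\perp$.

A growing round clearly preserves the claims. In a lowering round $\Tr\mC\le\phi/0.9\le4^{-p}$, so $\op{\mR}\le\frac12$. This says that $\mM(w)\preceq(\lam-\eta)\id$ on $V^\perp$.

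In a filtering round $\fr{\mZ}^2\le1.1/0.9$, and $\mU^\star$ is obtained from $\mZ^\star$ by applying a contraction. So the squared Frobenius norms of $\mZ,\mZ^\star,\mU,\mU^\star$ are all at most $\frac54$. Hence $\ip{\cov}{\mU\mU^\top}\le2\lam$, and Lemma~\ref{lem:mass} bounds the new loss.

It remains to show that an accepted $\mU$ is a reserve. Since $\ip{\mZ}{\mU}\ge0.1$, we have $\fr{\mU}^2\ge\frac1{125}$. If $m\ge1$, then $\op{\mZ_0}^2\le\phi/h\le1.1\mu$, because the round is not a growing round. Now \eqref{eq:sketch} gives first $\op{\mC}\le\frac43\mu$ and then $\op{\mZ}^2\le1.75/h$. Thus $\op{\mU}^2\le(\op{\mZ}+2\zeta)^2\le2/h$. For every $m\ge0$ we conclude that
\begin{equation}\label{eq:spread}
\fr{\mU}^2\ge4m\op{\mU}^2.
\end{equation}

The equation defining $\mU^\star$ gives $\ip{(\lam+\eta)\id-\mM(w^{\mU^\star})}{\mU^\star\mU^{\star\top}}=\eta\ip{\mZ^\star}{\mU^\star}\le\frac54\eta$. By \eqref{eq:accurate}, removing the stars changes the left side by $O(\zeta\lam)$. As $\eta\ge\gamma\lam/2000$, it is then still at most $2\eta$. We also have $\ip{\mM_G(w^{\mU})}{\mU\mU^\top}\le\ip{\cov}{\mU\mU^\top}+2\gamma\lam$, and Lemma~\ref{lem:mass} bounds the contribution of $B$. Put $\mD=(1+2\gamma)\lam\id-\cov$, which is positive semidefinite on $V^\perp$. These bounds give
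\[
\ip{\mD}{\mU\mU^\top}\le2\eta+53\gamma\lam\le\nu\fr{\mU}^2,\qquad\nu:=125(2\eta+53\gamma\lam).
\]

Let $\dim Q\le m$ and write $\mU_Q\mU_Q^\top=\sum_jy_ju_ju_j^\top\preceq\mU\mU^\top$, where the $u_j\in V^\perp$ are orthonormal and $y_j>0$. By \eqref{eq:spread}, $\sum_jy_j\ge\fr{\mU}^2-m\op{\mU}^2\ge\frac34\fr{\mU}^2$. By Markov's inequality, the indices with $u_j^\top\mD u_j>4\nu$ carry at most $\frac14\fr{\mU}^2$ of this sum. The others carry at least $\frac12\fr{\mU}^2$, and each $y_j\le\op{\mU}^2$. So there are at least $\max(2m,1)\ge m+1$ of them. Each satisfies
\[
u_j^\top\cov u_j\ge\lam-4\nu=\frac{\lam+\ell}2-O(\gamma\lam)\ge(1-C\gamma)\frac{\lam+\ell}2 .\qedhere
\]
\end{proof}

\begin{lemma}[Termination]\label{lem:term}
The probability that an attempt completes $N$ accurate rounds without returning is at most $\frac14$.
\end{lemma}
\begin{proof}
We count only rounds before the first inaccurate one. A \emph{phase} ends with each lowering round and each accepting round. Within a phase $\lam$ and $\eta$ are fixed, so $\mR$ only decreases. Each completed phase multiplies $\lam-\ell$ by at most $1-\frac1{2000}$, and $\lam-\ell>\gamma^2\lam_{\rm init}/(2d)$ until the algorithm returns. So there are at most $J$ phases.

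Let $\Phi=\Tr\mR^{2p+1}\le d$. In a growing or filtering round, $\Tr\mC\ge\phi/1.1\ge4^{-p}/4\ge1/(64d)$. The power mean inequality and $4^p\ge4d$ then give
\begin{equation}\label{eq:power}
\Phi\ge\Tr\mC\cdot(\Tr\mC/d)^{1/(2p)}\ge\tfrac14\Tr\mC\ge\frac1{256d}.
\end{equation}

\emph{Growing rounds.} Here $1.1\op{\mC}+0.1\mu\ge\op{\mZ_0}^2>0.9\mu$, so $\op{\mC}>0.7\mu$. By \eqref{eq:sketch}, every unit $v\perp\range(\mZ_0)$ has $v^\top\mC v\le\mu/9$. Applying Fact~\ref{fact:trace} to a top eigenvector of the new resolvent shows that $\op{\mC}$ at least halves. As $1/(64d^2)\le\op{\mC}\le1$ before the round, there are $O(J\ln(2d))$ growing rounds.

\emph{Filtering rounds with $\|w-w^{\mU}\|_1>5\eps/N$.} By Lemma~\ref{lem:mass}, each removes more than $4\eps/N$ weight from $B$. There are fewer than $N/4$ of them.

\emph{Filtering rounds with $\ip{\mZ}{\mU}<0.1$.} Call these \emph{damped}. Condition on an accurate history, and on a $\mZ_0$ that satisfies \eqref{eq:sketch} and leads to a filtering round. With the current $\eta$, put
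\[
\mR^\star=\mR(w^{\mU^\star}),\qquad\mR^+=\mR(w^{\mU}),\qquad\theta=1-\Tr(\mR^+)^{2p+1}/\Phi\in[0,1].
\]
Reset $\theta=0$ if the round is inaccurate. The variable $\ip{\mZ^\star}{(\mR-\mR^\star)\mZ^\star}$ is always nonnegative. In an accurate damped round, \eqref{eq:accurate} and \eqref{eq:power} show that it is at least $\frac{0.9}{4.4}-0.1-3\zeta\ge0.1$.

In any accurate round, $\op{\mR^+-\mR^\star}\le\zeta$ by \eqref{eq:accurate} and the resolvent identity. Fact~\ref{fact:trace} gives $\ip{\mC}{\mR-\mR^+}\le\theta\Phi\le\theta\Tr\mC$. Thus $\ip{\mC}{\mR-\mR^\star}\le(\theta+\zeta)\Tr\mC$. In an inaccurate round this quantity is still at most $\Tr\mC$. Lemma~\ref{lem:stein}, applied with $\mC/\phi$ in place of $\mC$, now yields
\[
\Pr[\text{accurate and damped}]\le12K(\E\theta+\zeta+\delta').
\]
Within a phase, each filtering round multiplies $\Phi$ by $1-\theta\le e^{-\theta}$. By \eqref{eq:power}, the values $\theta$ in a phase therefore sum to at most $1+\ln(256d^2)$. Summing over the $N$ rounds, the expected number of damped rounds is $O(KJ\ln(2d))\le N/16$. With probability at least $\frac34$ there are at most $N/4$ of them.

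The growing, lowering and accepting rounds together number at most $N/4$. On the above event the total is thus less than $N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
By Lemmas~\ref{lem:implement} and~\ref{lem:inv}, all rounds of all attempts are accurate except with probability $\delta/2$. By Lemma~\ref{lem:term}, the probability that all are accurate and no attempt returns is at most $\delta/2$. We have $V=\{0\}$ if $m=0$, and $\dim V\le Nr=\tO(m)$ otherwise. Lemma~\ref{lem:trim} gives $\lam_{\rm init}\le2\Tr\cov$. The claims now follow from Lemma~\ref{lem:inv} and the stopping rule.
\end{proof}

\section{Low-rank mirror descent}\label{sec:md}

We start from lazy mirror descent with the Frobenius regularizer. It accumulates the gains in a matrix $\mH$ and plays the Frobenius projection of $\mH$ onto $\cY_m$, that is, the maximizer in
\[
\Psi(\mH)=\max_{\mY\in\cY_m}\ \ip{\mH}{\mY}-\tfrac12\fr{\mY}^2.
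\]
The projection keeps the eigenvectors of $\mH$ and replaces each eigenvalue $x$ by $\min(1,(x-\nu)_+)$. Here $\nu\ge0$ is the least number for which the trace is at most $m$. Write $\mH=\mH_+-\mH_-$ for the decomposition into positive and negative parts. Then $\mH$ and $\mH_+$ have the same projection, and $\Psi(\mH)=\Psi(\mH_+)$.

Noisy gains can create many positive eigenvalues in $\mH$. To prevent this, we hold the $V^\perp\times V^\perp$ block of $\mH$ fixed at $-\id$. Simply erasing that block of the gain would change the gain on the current iterate, which need not lie in $V$. We erase it along an oblique projection instead. Below, $\mV_\perp$ is an orthonormal basis of $V^\perp$, which is never formed explicitly. If $V=\R^d$ we take $\mPi_t=0$.

\begin{algorithm}[ht]
\caption{$\Descent(V,m,\alpha,T)$}\label{alg:md}
\begin{algorithmic}[1]
\STATE $\mH_0\gets-\id$
\FOR{$t=0,\dots,T-1$}
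\STATE Play the projection $\mY_t$ of $\mH_t$ onto $\cY_m$, and receive a symmetric $\mS_t$
\STATE $\mN_t\gets(\mH_t)_-$, \ $\mPi_t\gets\mV_\perp(\mV_\perp^\top\mN_t\mV_\perp)^{-1}\mV_\perp^\top\mN_t$
\STATE $\mH_{t+1}\gets\mH_t+\alpha(\mS_t-\mPi_t^\top\mS_t\mPi_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:md}
Let $\dim V\le r$, $\alpha>0$ and $0\le\lam\le1/\alpha$. Suppose the $\mS_t$ are bounded random matrices with $\mS_t\succeq-\lam\id$. Suppose also that $\bar\mS_t$, the mean of $\mS_t$ given the past, satisfies $\bar\mS_t\preceq0$ on $V^\perp$. Then each $\mY_t$ has rank at most $r$, and for every fixed $\mY^\star\in\cY_m$,
\[
\E\sum_{t<T}\ip{\bar\mS_t}{\mY^\star-\mY_t}\le\frac{3m}{2\alpha}+\alpha r\sum_{t<T}\E\op{\mS_t}^2.
\]
Each step produces a compact eigendecomposition of $\mY_t$. It uses one product of $\mS_t$ with a matrix of at most $r$ columns, and $\tO(dr^{\omega-1})$ further time.
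\end{proposition}
\begin{proof}
Suppose the quadratic form of $\mH_t$ agrees with $-\id$ on $V^\perp$. Then $\mN_t\succeq-\mH_t$ gives $\mN_t\succeq\id$ on $V^\perp$, so $\mPi_t$ is well defined. It fixes every vector of $V^\perp$, so $\mH_{t+1}$ also agrees with $-\id$ there. By induction this holds for all $t$. Hence $\mH_t$ has at most $r$ positive eigenvalues, and $\mY_t$ has rank at most $r$.

The range of $\mPi_t$ is $V^\perp$, and $\mPi_t^\top\mN_t(\id-\mPi_t)=0$. Therefore
\[
\mPi_t^\top\mPi_t\preceq\mPi_t^\top\mN_t\mPi_t\preceq\mN_t.
\]
Since $-\alpha\mS_t\preceq\id$, the correction is absorbed by the negative part of $\mH_t$:
\[
\mH_{t+1}\preceq\mH_t+\mN_t+\alpha\mS_t=(\mH_t)_++\alpha\mS_t.
\]
Let $\mY_T$ be the projection of $\mH_T$. Using $\mY_{t+1}\succeq0$, and then strong concavity of the problem defining $\Psi((\mH_t)_+)$,
\begin{align*}
\Psi(\mH_{t+1})&\le\ip{(\mH_t)_+}{\mY_{t+1}}-\tfrac12\fr{\mY_{t+1}}^2+\alpha\ip{\mS_t}{\mY_{t+1}}\\
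&\le\Psi(\mH_t)-\tfrac12\fr{\mY_{t+1}-\mY_t}^2+\alpha\ip{\mS_t}{\mY_{t+1}}\\
&\le\Psi(\mH_t)+\alpha\ip{\mS_t}{\mY_t}+\alpha^2r\op{\mS_t}^2.
\end{align*}
The last line uses $\ip{\mS_t}{\mY_{t+1}-\mY_t}\le\sqrt{2r}\op{\mS_t}\fr{\mY_{t+1}-\mY_t}$, which holds by the rank bound.

For the lower bound, $\mPi_t$ is determined by the past and $\mPi_t^\top\bar\mS_t\mPi_t\preceq0$. So
\[
\E\Psi(\mH_T)\ge\E\ip{\mH_T}{\mY^\star}-\frac m2\ge\alpha\sum_{t<T}\E\ip{\bar\mS_t}{\mY^\star}-\frac{3m}2.
\]
Telescoping from $\Psi(\mH_0)=0$ proves the regret bound. The implementation is in Appendix~\ref{app:md}.
\end{proof}

Theorem~\ref{thm:online} is the case $\lam=1$, $\alpha=\sqrt{m/(rT)}$.

\section{Robust sub-Gaussian PCA in matrix multiplication time}\label{sec:pca}

We first find one block of vectors, with an extra error term proportional to $\op{\cov}$. We then remove that term, and finally order the vectors. There are $\tO(k)$ subroutine calls in all. Giving each a failure probability $\delta/\tO(k)$ affects only logarithmic factors, so we assume in the proofs that all calls succeed.

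\subsection{Finding one block}

Given $w$, $\lam$, a number $\sigma>0$ and the current play $\mY_t$, we form the gain as follows. Draw $b=d\lceil\log_2(2d)\rceil$ independent indices $i_1,\dots,i_b$ with probabilities proportional to $w_i\|X_i\|_2^2$, and set
\begin{equation}\label{eq:gain}
\mS_t=\widehat\mM_t-\lam\id,\qquad\widehat\mM_t=\frac{\Tr\mM(w)}{b}\sum_{l\le b}\mathbf 1\Big[X_{i_l}^\top\mY_tX_{i_l}\le\frac{2\gamma\sigma}\eps\Big]\frac{X_{i_l}X_{i_l}^\top}{\|X_{i_l}\|_2^2}.
\end{equation}

\begin{algorithm}[ht]
\caption{$\Block(m,\kappa)$}\label{alg:block}
\begin{algorithmic}[1]
\STATE $(w',\cdot,\Lambda,\cdot)\gets\Filter(0)$; if $\Lambda=0$, return any orthonormal $d\times m$ matrix
\STATE $(w'',V,\lam,\mW)\gets\Filter(m)$, \ $w\gets\min(w',w'')$ entrywise
\STATE $\xi\gets\gamma/(6\kappa)$, \ $\alpha\gets\xi/(74L\Lambda)$, \ $T\gets\lceil222L/\xi^2\rceil$
\FOR{each power of two $\sigma\in[\Lambda/4,4m\Lambda]$, repeated $\lceil\log_2(2/\delta)\rceil$ times}
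\STATE Run $\Descent(V,m,\alpha,T)$ with the gains \eqref{eq:gain}
\STATE Pick a uniformly random iterate, with compact eigendecomposition $\mY=\sum_jy_ju_ju_j^\top$
\STATE Compute the trimmed estimate $\hat a_j$ of each $u_j^\top\cov u_j$
\STATE Choose $I$ maximizing $\sum_{j\in I}(\hat a_j-\lam)$ subject to $|I|\le m$, and let $Q=\operatorname{span}\{u_j\}_{j\in I}$
\STATE Form a candidate from $\{u_j\}_{j\in I}$ and the $m-|I|$ vectors with the largest trimmed estimates among the left singular vectors in a compact SVD of $\mW_Q$ (extend arbitrarily if too few)
\ENDFOR
\RETURN the candidate whose energy has the largest trimmed estimate
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:block}
Let $m\in[d]$ and $\kappa\ge1$. With probability $1-\delta$, Algorithm~\ref{alg:block} runs in time $\tO(\kappa^2\cT_m)$ and returns an orthonormal $\mU\in\R^{d\times m}$ with
\[
\cE(\mU)\ge(1-C\gamma)F_m-\frac{\gamma m}\kappa\op{\cov}.
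\]
\end{proposition}
\begin{proof}
Proposition~\ref{prop:filter} and stability give
\[
\loss(w)\le6\eps,\qquad\mM(w)\preceq\Lambda\id,\qquad(1-\gamma)\op{\cov}\le\Lambda\le3\op{\cov}.
\]
If $\Lambda=0$ there is nothing to prove. Since $\Tr\cov/d\le F_m/m$, we also have $m\lam\le3F_m$. Hence $\lam\le4\Lambda\le1/\alpha$.

Some $\sigma$ in the loop lies in $[F_m,2F_m]$. Consider one run with this $\sigma$. Let $w^t$ be $w$ with the coordinates that fail the test in \eqref{eq:gain} set to zero. Then $\bar\mS_t=\mM(w^t)-\lam\id$, which is negative semidefinite on $V^\perp$. Lemma~\ref{lem:trim} gives $\loss(w^t)\le7\eps$, and the test gives $\ip{\mM_B(w^t)}{\mY_t}\le2\gamma\sigma$. If $\mY^\star$ projects onto a top $m$-dimensional eigenspace of $\cov$, then
\begin{equation}\label{eq:two}
\ip{\bar\mS_t}{\mY^\star}\ge(1-\gamma)F_m-m\lam,\qquad\ip{\bar\mS_t}{\mY_t}\le\ip{\cov-\lam\id}{\mY_t}+5\gamma F_m.
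\end{equation}

Given the past, $\widehat\mM_t$ is a sum of independent positive semidefinite matrices of norm at most $d\Lambda/b$, and its mean is at most $\Lambda\id$. By Fact~\ref{fact:chernoff} in Appendix~\ref{app:conc}, $\Pr[\op{\widehat\mM_t}\ge6\Lambda]\le d(2d)^{-6}$. We always have $\op{\widehat\mM_t}\le d\Lambda$ and $\op{\mS_t}\le\max(\op{\widehat\mM_t},\lam)$. Thus $\E\op{\mS_t}^2\le37\Lambda^2$. Proposition~\ref{prop:md}, with $r=Lm$, bounds the average regret by $\xi m\Lambda$. By \eqref{eq:two}, the random iterate satisfies
\begin{equation}\label{eq:frac}
\E\ip{\cov-\lam\id}{\mY}+m\lam\ge(1-6\gamma)F_m-\xi m\Lambda.
\end{equation}

Next we analyze the rounding. Since $0\le y_j\le1$ and $\sum_jy_j\le m$, the choice of $I$ gives $\sum_{j\in I}(\hat a_j-\lam)\ge\sum_jy_j(\hat a_j-\lam)$. By Lemma~\ref{lem:trim},
\[
\sum_{j\in I}u_j^\top\cov u_j\ge\ip{\cov-\lam\id}{\mY}+|I|\lam-4\gamma F_m.
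\]
Consider the two cases of Proposition~\ref{prop:filter}. If $\mW$ is a reserve, each appended vector has variance at least $(1-O(\gamma))\lam$. In the other case $m\lam\le\gamma F_m$. Either way, the appended vectors have energy at least $(m-|I|)\lam-O(\gamma)F_m$.

By \eqref{eq:frac}, the expected deficit of the candidate is at most $O(\gamma)F_m+3\xi m\op{\cov}$. The deficit is nonnegative, so with probability at least $\frac12$ it is at most twice this bound. Some repetition achieves this except with probability $\delta/2$, and the final selection loses at most $4\gamma F_m$.

A mirror descent step multiplies the $b$ sampled points by matrices with $\tO(m)$ columns, so it costs $\tO(\MM(d,m))$. There are $\tO(\kappa^2/\gamma^2)$ steps. Everything else costs $\tO(\cT_m)$.
\end{proof}

\subsection{Removing the dependence on the largest eigenvalue}

The ratio $m\op{\cov}/F_m$ can be as large as $m$, so one call to $\Block$ is not enough. We use blocks of doubling size. A near-optimal block may still miss a few directions of large variance. We discard these before computing the next block, as their cost is already counted in the deficit.

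We will use the following \emph{lifting} step. Let $\mP'\preceq\mP$ be orthogonal projectors with $\operatorname{rank}\mP\ge m$, and let $\mU'\in\R^{d\times m}$ be orthonormal. Take an orthonormal basis $\mU''$ of an $m$-dimensional subspace of $\range(\mP)$ that contains $\range(\mP'\mU')$. Then $\mP'\mU'\mU'^\top\mP'\preceq\mU''\mU''^\top$, so $\cE(\mU'')\ge\ip{\mP'\cov\mP'}{\mU'\mU'^\top}$.

\begin{proposition}\label{prop:single}
For any $k\in[d]$, with probability $1-\delta$ we can compute in time $\tO(\cT_k)$ an orthonormal $\mU\in\R^{d\times k}$ with $\cE(\mU)\ge(1-C\gamma)F_k$.
\end{proposition}
\begin{proof}
Let $\kappa=3L\log_2(2k)$. Start from $\Block(1,1)$, whose deficit is $O(\gamma)F_1$. Suppose we have $\mU$ with $j<k$ columns and deficit $D$, where $j$ is a power of two. Set
\[
m=\min(j,k-j),\qquad s=\lfloor\gamma j/L\rfloor,\qquad\mP=\id-\mU\mU^\top.
\]
Run $\Filter(s)$ on $\{\mP X_i\}$, obtaining $V$ with $\dim V\le\gamma j$. Let $\mP'$ project onto the orthogonal complement of $\range(\mU)+V$. Run $\Block(m,\kappa)$ on $\{\mP'X_i\}$, lift the result into $\range(\mP)$, and append it to $\mU$.

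Put $\cov_1=\mP\cov\mP$ and $\cov_2=\mP'\cov\mP'$. We have $\cE(\mU)+\kf{\cov_1}{s+1}\le F_{j+s+1}$, and hence $\lam_{s+1}(\cov_1)\le\lam_{j+1}+D/(s+1)$. Proposition~\ref{prop:filter} and stability give
\[
\op{\cov_2}\le\frac{2\lam_{s+1}(\cov_1)+\gamma\Tr\cov/d}{1-\gamma}\le3\lam_{j+1}+\frac{3LD}{\gamma j}+\frac{F_k}k.
\]
Fact~\ref{fact:inter} gives $\kf{\cov_2}{m}\ge F_{j+m}-F_j-\gamma j\lam_{j+1}$. Also $F_{j+m}-F_j\le j\lam_{j+1}$. By Proposition~\ref{prop:block}, the new deficit is at most
\[
D+O(\gamma)j\lam_{j+1}+\frac{\gamma j}\kappa\op{\cov_2}\le\Big(1+\frac{3L}\kappa\Big)D+O(\gamma)\Big(j\lam_{j+1}+\frac jkF_k\Big).
\]
There are at most $\log_2(2k)$ steps, so the factors $1+3L/\kappa$ multiply to at most $e$. For $j\ge2$ we have $j\lam_{j+1}\le2(F_j-F_{j/2})$. Summing over the powers of two below $k$ gives $\sum_jj\lam_{j+1}\le2F_k$ and $\sum_jj\le2k$. The final deficit is therefore $O(\gamma)F_k$. Since $\kappa=\tO(1)$, each step costs $\tO(\cT_k)$, including the projection of the data.
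\end{proof}

\subsection{Ordering the components}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
The algorithm is recursive. Split $k$ into blocks of sizes $1,1,2,4,\dots$, truncating the last. For each block in turn, let $\mP$ project away from the earlier blocks, apply Proposition~\ref{prop:single} to $\{\mP X_i\}$, and lift the result to a block $\mU'$ in $\range(\mP)$. If $\mU'$ has $m\ge2$ columns, call the algorithm on $\{\mU'^\top X_i\}\subset\R^m$ to get an ordered basis of $\R^m$, and multiply $\mU'$ by it.

Let $\gamma'=C\gamma\le\frac12$ be the error in Proposition~\ref{prop:single}. If a block of size $m$ follows $j$ columns, then $\kf{\mP\cov\mP}{m}\ge F_{j+m}-F_j$ by Fact~\ref{fact:inter}. So the deficit at every block boundary $j$ is at most $\gamma'F_j$. This is the composition argument of \cite{JKL24}.

We prove by induction on $k$ that, for every $t\le k$, the first $t$ columns have deficit at most
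\[
\min(8\gamma'F_t,\ 6\gamma'F_k).
\]
This is clear for $t=1$. Otherwise column $t=j+i$ lies in a block $\mU'$ of size $m$ that follows $j$ columns, where $1\le i\le m\le j$. Put $\cov_1=\mP\cov\mP$, $\cov'=\mU'^\top\cov\mU'$ and $E=\Tr\cov'$.

By Fact~\ref{fact:inter}, $F_t\le F_j+\kf{\cov_1}{i}$, and $\lam_a(\cov')\le\lam_a(\cov_1)$ for all $a$. The latter implies
\[
\kf{\cov_1}{i}-\kf{\cov'}{i}\le\kf{\cov_1}{m}-E\le\gamma'F_j.
\]
By induction, the first $i$ columns of the reordered block have energy at least $\kf{\cov'}{i}-6\gamma'E$. The deficit at $t$ is therefore at most $2\gamma'F_j+6\gamma'E$. We have $E\le F_j\le F_t$, which gives the first bound. We also have $E+(1-\gamma')F_j\le F_k$, so $E\le\frac23F_k$, which gives the second.

The top level costs $\tO(\cT_k)$. Each recursive call has dimension at most half the number of components requested by its parent, so the depth is $O(\log k)$. At each depth the dimensions sum to at most $k$. A call in dimension $m$ costs $\tO(nm^{\omega-1}+\gamma^{-2}m^\omega)$, excluding its descendants. So the lower levels cost $\tO(nk^{\omega-1}+\gamma^{-2}k^\omega)=\tO(\cT_k)$.
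\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:stable} in Appendix~\ref{app:conc}, Assumption~\ref{as:stable} holds with $\gamma=\Theta(\eps\log\eps^{-1})$, except with probability $\delta/2$. The sample size gives $\gamma^{-2}=O(n/d)$. Apply Theorem~\ref{thm:stable} with failure probability $\delta/2$.
\end{proof}

\appendix

\section{Concentration}\label{app:conc}

\begin{lemma}\label{lem:stable}
In the setting of Theorem~\ref{thm:main}, round $\eps$ up to a multiple of $1/n$. With probability $1-\delta/2$, Assumption~\ref{as:stable} holds with $\gamma=C_c\,\eps\log\eps^{-1}$, where $C_c$ depends only on $c$.
\end{lemma}
\begin{proof}
Since $n\ge1/\eps$, rounding at most doubles $\eps$. We use \cite[Corollary 4]{JLT20} with parameter $11\eps$. It states that for this sample size the following holds with probability $1-\delta/2$: every probability vector on the $n$ original samples with entries at most $\frac1{(1-11\eps)n}$ gives a second moment matrix within a factor $1\pm O(\eps\log\eps^{-1})$ of $\cov$ in the Loewner order. If $\loss(w)\le10\eps$, the restriction of $w$ to $G$ has mass in $[1-11\eps,1]$. After normalization it is such a vector.
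\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Let $I'\subseteq G$ have at most $\eps n$ elements. Comparing the uniform weighting with the one that vanishes on $I'$ gives $\frac1n\sum_{i\in I'}a_i\le2\gamma\ip{\cov}{\mY}\le2\gamma\sigma$. Any $\eps n$ elements of $I$ would violate this. So $|I|<\eps n$, and we may take $I'=I$.

For the second part, set $\sigma=\ip{\cov}{\mY}$. Fewer than $2\eps n$ of all the $a_i$ exceed $2\gamma\sigma/\eps$, so none of these remains. The remaining points of $B$ contribute between $0$ and $2\gamma\sigma$. Those of $G$ contribute $(1\pm\gamma)\sigma$ by stability.
\end{proof}

\begin{fact}[Matrix Chernoff bound \cite{Tro12}]\label{fact:chernoff}
Let $\mM$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $a$, with $\E\mM\preceq\Lambda\id$. Then $\Pr[\op{\mM}\ge6\Lambda]\le d\,2^{-6\Lambda/a}$.
\end{fact}

\begin{fact}[Gaussian sketches]\label{fact:gauss}
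Let $\widehat\mC$ be the empirical second moment of $r\ge C(h+\ln(1/\delta'))$ independent $\mathcal N(0,\mC)$ vectors, where $h\ge1$. Each of the following holds with probability $1-\delta'/10$.
\begin{enumerate}
\item If $\op{\mC}\le1$ and $\Tr\mC\le h$, then $\op{\widehat\mC-\mC}\le0.05$ \textup{\cite{KL17}}.
\item For a fixed $\mD\succeq0$, $|\ip{\mD}{\widehat\mC-\mC}|\le0.05\ip{\mD}{\mC}$ \textup{(}Bernstein's inequality for weighted sums of $\chi^2$ variables\textup{)}.
\end{enumerate}
\end{fact}

\section{Deferred proofs from Section~\ref{sec:filter}}\label{app:filter}

\begin{lemma}\label{lem:solve}
In the setting of Section~\ref{ssec:implicit}, let $\eta\ge\gamma\lam/2000$ and $\zeta_1,\delta_1\in(0,\frac12)$. Given $\mZ$ with $r$ columns in $V^\perp$, we can compute $\cU(\mZ)$, or $\mR(w)\mZ$, to Frobenius error $\zeta_1\fr{\mZ}$ with probability $1-\delta_1$. The output has columns in $V^\perp$, and the time is $\tO(\cT_r\log\frac1{\zeta_1\delta_1})$ once the $x_i$ are known.
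\end{lemma}
\begin{proof}
We run the variance-reduced method of \cite{JZ13,PB16} with batches of size $d$. The linear problem is the case $\rho\equiv0$, so we treat $\cU(\mZ)$. Write
\[
\cF(\mU)=\eta^{-1}\Big((\lam+\eta)\mU-\sum_iw_ix_i\,\psi(\mU^\top x_i)^\top\Big),\qquad\psi(y)=\big(1-\rho(\|y\|_2^2/\tau)\big)y.
\]
By \eqref{eq:rho}, $\psi$ is $K$-Lipschitz. By \eqref{eq:hess}, $\cF$ is $1$-strongly monotone and $\beta$-Lipschitz, where $\beta=2K\lam/\eta=O(K/\gamma)$.

Let $z=\sum_iw_i\|x_i\|_2^2\le d\lam$. If $z=0$ the problem is trivial. Otherwise, draw $d$ independent indices with probabilities $\pi_i=w_i\|x_i\|_2^2/z$. Define $\widehat\cF$ by replacing the sum in $\cF$ with the average of the sampled terms, each divided by $\pi_i$. This estimator is unbiased. The variance of $\widehat\cF(\mU)-\widehat\cF(\mU')$ is at most
\[
\frac{zK^2}{d\eta^2}\sum_iw_i\|(\mU-\mU')^\top x_i\|_2^2\le\beta^2\fr{\mU-\mU'}^2.
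\]

An epoch starts at $\mU_0$, computes $\cF(\mU_0)$, and iterates
\[
\mU_{t+1}=\mU_t-a\big(\widehat\cF(\mU_t)-\widehat\cF(\mU_0)+\cF(\mU_0)-\mZ\big),\qquad a=\frac1{8\beta^2},
\]
with a fresh batch at each step. Let $e_t=\E\fr{\mU_t-\cU(\mZ)}^2$. Expanding the square gives
\[
e_{t+1}\le(1-2a)e_t+a^2\beta^2(3e_t+2e_0)\le(1-a)e_t+\tfrac a4e_0.
\]
After $\lceil2/a\rceil=\tO(\gamma^{-2})$ steps, $e_t\le(\exp(-2)+\frac14)e_0\le e_0/2$. The full evaluation costs $\tO(\lceil n/d\rceil\MM(d,r))$ and each step costs $\tO(\MM(d,r))$, so an epoch costs $\tO(\cT_r)$. We start from $0$, where the error is at most $\fr{\mZ}$. Running $O(\log\frac1{\zeta_1\delta_1})$ epochs and applying Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:implement}]
The round has passed the stopping test. So $V^\perp\ne\{0\}$, $\eta\ge\gamma\lam/2000$, and $\lam\ge\gamma\Tr\cov/(4d)$. Projecting the data and the Gaussian matrices onto $V^\perp$ costs $\tO(\cT_{m+1})$.

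First consider the exact sketches $r^{-1/2}\mR^p\Gam_0$ and $r^{-1/2}\mR^p\Gam$. The matrix $\mC(\mC+\mu\id)^{-1}$ has norm at most $1$ and trace at most $h$. Apply the first part of Fact~\ref{fact:gauss} after multiplying the sketches by $(\mC+\mu\id)^{-1/2}$, and apply the second part with $\mD=\id$ and $\mD=\mR$. This gives \eqref{eq:sketch} with every tolerance $0.1$ improved to $0.05$, and also the first inequality of \eqref{eq:accurate}. By Markov's inequality, each Gaussian matrix has squared Frobenius norm at most $10dr/\delta'$, except with probability $\delta'/10$.

Compute each sketch by $p$ calls to Lemma~\ref{lem:solve}, and compute $\mU$ by one more call on $\mZ$, with $\delta_1=\delta'/(10(p+1))$. Since $\op{\mR}\le1$, the error in a sketch is at most $2p\zeta_1\sqrt{10d/\delta'}$ when $\zeta_1\le1/p$. On $V^\perp$ we have $\mR\succeq\frac{\eta}{\lam+\eta}\id$, so $(\gamma/4000)^{2p}\le\Tr\mC\le d$. The map $\cU$ is $1$-Lipschitz. Hence a choice $\zeta_1=\exp(-\tO(1))$ gives \eqref{eq:sketch} for the computed sketches, and makes $\fr{\mZ-\mZ^\star}$ and $\fr{\mU-\mU^\star}$ at most $\zeta\gamma^2/(CKd)$.

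Finally, Lemma~\ref{lem:trim} with $\mY=\id$ shows that $\|x_i\|_2^2/\tau\le\Tr\cov/(4\lam)\le d/\gamma$ whenever $w_i>0$. Since $\fr{\mU}+\fr{\mU^\star}\le3$, the scores $s_i$ for $\mU$ and $\mU^\star$ differ by at most $3(d/\gamma)\fr{\mU-\mU^\star}$. By \eqref{eq:rho}, $\rho'\le K$. Therefore $|w_i^{\mU}-w_i^{\mU^\star}|\le(\zeta\gamma/2000)w_i$. As $\mM(w)\preceq\lam\id$ on $V^\perp$, the last line of \eqref{eq:accurate} follows. The total time is $\tO(\cT_r)=\tO(\cT_{m+1})$.
\end{proof}

\section{Deferred proofs from Section~\ref{sec:md}}\label{app:md}

\begin{proof}[Proof of the running time in Proposition~\ref{prop:md}]
Let $\mV$ be an orthonormal basis of $V$. We maintain a matrix $\mA_t$ of the same shape with
\[
\mH_t=-\id+\mV\mA_t^\top+\mA_t\mV^\top,\qquad\mA_0=0.
\]
Let $S$ be the span of the columns of $\mV$ and $\mA_t$, so $\dim S\le2r$. The matrix $\mH_t$ preserves $S$ and equals $-\id$ on $S^\perp\subseteq V^\perp$. One eigendecomposition inside $S$ therefore determines $\mY_t$ and $\mN_t$.

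The map $\mPi_t$ is the identity on $S^\perp$. On $S$ it is given by its defining formula with $S\cap V^\perp$ in place of $V^\perp$. So $\mK_t=(\id-\mPi_t)\mV$ can be computed in time $\tO(dr^{\omega-1})$. Since $\id-\mPi_t$ vanishes on $V^\perp$, we have $\mPi_t=\id-\mK_t\mV^\top$. Expanding $\mS_t-\mPi_t^\top\mS_t\mPi_t$ shows that
\[
\mA_{t+1}=\mA_t+\alpha\big(\mS_t\mK_t-\tfrac12\mV\mK_t^\top\mS_t\mK_t\big)
\]
represents $\mH_{t+1}$. The only access to $\mS_t$ is the product $\mS_t\mK_t$.
\end{proof}

\end{document}
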